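# Robust Conformal Prediction against Unlimited Attempts with One Forward Pass per Query

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust conformal prediction returns sets that contain the true label with high probability even when the input is perturbed. The recent method RCP1 achieves this for any black-box model with one noisy forward pass. Its guarantee covers a single submission, and an adversary who resubmits gets a new chance every time. We show that one forward pass per query is also enough against an *unlimited number of adaptive attempts*, provided the defender has memory. Our procedure uses the calibration of RCP1 and returns its sets on isolated queries. It covers the true label on all attempts simultaneously, at the same radius and, up to an arbitrarily small slack, at the same level. The sets do not keep growing under attack. By the $n$-th attempt the defender knows the smoothed score at the current point to within $n^{-1/2+o(1)}$, and the sets approach deterministic ones. No bound depends on the dimension or on a time horizon. We also show that the exponent $1/2$ is optimal, and that both memory and its secrecy are needed.

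## 1 Introduction

Conformal prediction (CP) turns the scores of a model into sets that contain the true label with probability $1-\alpha$ [1]. Robust CP keeps this guarantee when an adversary moves the test point by a distance of at most $r$. For black-box models the main tool is randomized smoothing [2], which usually costs hundreds or thousands of forward passes per input [3–6]. Zargarbashi, Akhondzadeh and Bojchevski [7] reduced this cost to one pass. Their method, RCP1, adds noise to each input once and applies the smoothing certificate to the coverage level.

The saving comes with a weaker guarantee. The ideal sets of earlier methods cover the label on the whole perturbation ball. RCP1 covers it at one point, chosen before the noise is drawn. A deployed system, however, can be queried again [8]. For $\alpha=0.1$ and a radius of half the noise level, RCP1 calibrates at level $0.963$. If each point is covered with that probability, then submitting the *clean* input 60 times leaves a chance of about $0.10$ that all answers cover the label.

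The obvious repairs each lose something. Monte Carlo methods withstand $T$ attempts by a union bound, at a cost of order $\log T$ passes per query. Refusing near-duplicate queries, or merging their sets, protects coverage but lets the adversary make the sets useless. Fixing the noise with a secret key also fails, as we show.

We therefore ask: *can one forward pass per query give valid and informative sets against an adversary who never stops?* It can. Each attempt pays for one more noisy sample near the attacked point, and the defender can accumulate these samples. We prove the following.

- **Unlimited attempts (Theorem 1).** The coverage level of RCP1 holds, up to an arbitrarily small slack, over infinitely many adaptive attempts at once. The sets obey a size bound that is uniform in time.
- **Accuracy of many samples (Theorem 2).** At the $n$-th query in any ball, the defender has confidence intervals of width $n^{-1/2+o(1)}$ for the smoothed scores at the queried point. Up to the $o(1)$, this is what $n$ fresh samples at that point would give.
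- **Lower bounds (Propositions 1–3).** The exponent cannot be improved. Without memory, no constant number of passes withstands unlimited attempts. With public memory, no dimension-free rate is possible.

Related work is discussed in Appendix A.

## 2 Background

Inputs lie in $\mathbb R^d$ and there are $K$ labels. We write $\mathcal B_r(x)$ for the closed Euclidean ball, $\epsilon\sim\mathcal N(0,\sigma^2I)$ for the noise, and $\rho=r/\sigma>0$. All maps are measurable.

**Single-sample robust CP.** Given a score $s$, RCP1 runs split CP on noise-augmented calibration points at a nominal level $1-\alpha'\in(0,1)$ and obtains a threshold $q$. Define
$$S(z)=\{y:s(z,y)\ge q\},\qquad \beta(x,y)=\Pr_\epsilon[y\in S(x+\epsilon)].$$
One evaluation of $S$ is a *forward pass*. RCP1 answers a query $x$ with $S(x+\epsilon)$. If the clean test pair $(X,Y)$ is exchangeable with the calibration data, then [1, 7]
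$$\mathbb E\,\beta(X,Y)\ge1-\alpha'.\tag{1}$$
Let $B\ge1$ be a known bound on $|S(z)|$. One can always take $B=K$, and for softmax scores with $q\in(0,1]$ also $B=1/q$.

**Certified bounds.** Let $\mathrm c^\downarrow[p]=\Phi(\Phi^{-1}(p)-\rho)$, where $\Phi$ is the standard normal CDF. Cohen et al. [2] show that
$$\beta(\tilde x,y)\ge \mathrm c^\downarrow[\beta(x,y)]\quad\text{for all }\tilde x\in\mathcal B_r(x).\tag{2}$$
The derivative of $\mathrm c^\downarrow$ is $\exp(\rho\Phi^{-1}(p)-\rho^2/2)$, so $\mathrm c^\downarrow$ is increasing and strictly convex. With (1) and Jensen's inequality, this gives the guarantee of [7]: one attempt is covered with probability at least $\mathrm c^\downarrow[1-\alpha']$.

**Threat model.** After calibration, the defender receives queries $x_1,x_2,\dots$ and returns sets $\mathcal C_1,\mathcal C_2,\dots$. The adversary chooses the *entire* stream, anywhere in $\mathbb R^d$. It knows the model, the calibration data and noise, the pair $(X,Y)$, and all earlier answers. Its computation is unlimited. An *attempt on $x$* is a time $t$ with $x_t\in\mathcal B_r(x)$. The defender does not know $X$, or which queries are attempts on it. The goal is
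$$\Pr[\,Y\in\mathcal C_t\text{ for every attempt }t\text{ on }X\,]\ge1-\alpha.\tag{3}$$
We write $n_t(x)$ for the number of queries among $x_1,\dots,x_t$ that lie in $\mathcal B_{3r}(x)$. At the $n$-th attempt on $x$ we have $n_t(x)\ge n$.

## 3 RCP∞: Robust CP with Unlimited Attempts

**High level view.** Two attempts on the same point are within distance $2r$. If every query inherits the labels sampled for earlier queries within that distance, only the first attempt can fail. This gives (3), but the sets grow with every attempt. We therefore remove labels once they are shown to have small $\beta$. The certificate of RCP1 never uses the coverage of such labels, so removing them costs nothing. The hard part is to estimate $\beta$ at adversarially chosen points without extra forward passes. For this we keep a small fraction $\eta$ of the samples secret and reuse them.

**The removal threshold.** Let $g$ be the tangent line to $\mathrm c^\downarrow$ at $1-\alpha'$. Strict convexity gives $g(0)<\mathrm c^\downarrow[0]=0$, so $g$ has a root $\beta_*\in(0,1-\alpha')$. Put $\theta=\mathrm c^\downarrow[\beta_*]$. In the example of the introduction, $\beta_*\approx0.54$ and $\theta\approx0.35$.

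> **Algorithm 1 (RCP∞).** The parameters are $\eta,\delta\in(0,1)$. Calibrate as in RCP1. On query $x_t$:
>
> 1. Call $x_t$ a *repeat* if an earlier query lies within distance $6r$. A repeat gets *class* $k\ge1$ with probability $\pi_k=\eta/(k(k+1))$, and class $0$ with probability $1-\eta$. Any other query gets class $0$.
> 2. Draw $z_t=x_t+\epsilon_t$ and evaluate $S(z_t)$. If the class is positive, store $(z_t,S(z_t))$ in secret.
> 3. Let $U_t$ be the union of $S(z_j)$ over all $j\le t$ of class $0$ with $\|x_j-x_t\|\le2r$.
> 4. For each label, compute an interval $[\underline\beta_t(y),\overline\beta_t(y)]$ from the stored samples as in Section 3.1. If $x_t$ is not a repeat, use $[0,1]$.
> 5. Return $\mathcal C_t=\{y:\underline\beta_t(y)\ge\theta\}\cup\{y\in U_t:\overline\beta_t(y)\ge\theta\}$.

The adversary may also see the past classes, class-$0$ samples and intervals. Only the stored samples and the internal state of Step 4 are hidden. With a constant $C$ that depends only on $\rho$ and $\eta$, define
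$$w(n)=C\sqrt{B/n}\;\ln^4(2K/\delta)\,\exp\!\big(C(\ln n)^{3/4}\big).$$

**Theorem 1.** *Algorithm 1 makes exactly one forward pass per query, and returns the RCP1 set on every query that is not a repeat. The following hold against every adversary.*

*(a) Coverage.*
$$\Pr[\,Y\in\mathcal C_t\text{ for every attempt }t\text{ on }X\,]\ge(1-\eta)\,\mathrm c^\downarrow[1-\alpha']-\delta .$$

*(b) Convergence. Fix the calibration and a point $x$. With probability at least $1-\delta$, every attempt $t$ on $x$ satisfies, with $n=n_t(x)$,*
$$\{y:\beta(x_t,y)\ge\theta+w(n)\}\subseteq\mathcal C_t\subseteq\{y:\beta(x_t,y)\ge\theta-w(n)\}.$$

*(c) Size. In the same setting, let $\bar s$ be the supremum over $\mathcal B_{3r}(x)$ of the expected set size of RCP1. Let $n_0$ be an integer with $w(n)\le\theta/2$ for all $n>n_0$. Then*
$$\mathbb E\sup_{t\text{ attempt on }x}|\mathcal C_t|\le(n_0+2/\theta)\,\bar s+\delta K.$$

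To obtain (3), take any $\eta+\delta<\alpha$ and solve $\mathrm c^\downarrow[1-\alpha']=(1-\alpha+\delta)/(1-\eta)$. As $\eta,\delta\to0$, this becomes the level that RCP1 needs for one attempt. Theorem 1 rests on the following property of Step 4.

**Theorem 2.** *Fix $S$, a point $x$ and an adversary. With probability at least $1-\delta$, for every attempt $t$ on $x$ and every label $y$,*
$$\underline\beta_t(y)\le\beta(x_t,y)\le\overline\beta_t(y)\qquad\text{and}\qquad\overline\beta_t(y)-\underline\beta_t(y)\le w(n_t(x)).$$

*Proof of Theorem 1.* Only Step 2 makes a forward pass. If $x_t$ is not a repeat, then $U_t=S(z_t)$ and $\mathcal C_t=U_t$, because $0<\theta<1$. Let $\mathcal E$ be the event of Theorem 2.

(a) Condition on the calibration and on $(X,Y)=(x,y)$. Write $p=\beta(x,y)$ and suppose $p\ge\beta_*$. The class and the noise of the first attempt are drawn independently after it is submitted. By (2), with probability at least $(1-\eta)\mathrm c^\downarrow[p]$, either no attempt occurs, or the first one has class $0$ and its sampled set contains $y$. In both cases $y\in U_t$ for every attempt $t$. On $\mathcal E$, every attempt also has
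$$\overline\beta_t(y)\ge\beta(x_t,y)\ge\mathrm c^\downarrow[p]\ge\theta.$$
For every value of $p$, the conditional probability of covering all attempts is therefore at least
$$(1-\eta)\,\mathrm c^\downarrow[p]\,\mathbf 1\{p\ge\beta_*\}-\delta\;\ge\;(1-\eta)\,g(p)-\delta .$$
The inequality holds because $g\le \mathrm c^\downarrow$ everywhere and $g\le0$ below $\beta_*$. Since $g$ is affine and increasing, (1) gives $\mathbb E\,g(p)\ge g(1-\alpha')=\mathrm c^\downarrow[1-\alpha']$.

(b) Work on $\mathcal E$. If $\beta(x_t,y)\ge\theta+w(n)$, then $\underline\beta_t(y)\ge\theta$ and $y\in\mathcal C_t$. If $y\in\mathcal C_t$, then $\overline\beta_t(y)\ge\theta$ and $\beta(x_t,y)\ge\theta-w(n)$.

(c) Let $U$ be the union of $S(z_j)$ over the first $n_0$ queries in $\mathcal B_{3r}(x)$. Then $\mathbb E|U|\le n_0\bar s$. An attempt with $n_t(x)\le n_0$ has $U_t\subseteq U$. Together with (b), this shows that on $\mathcal E$ every attempt satisfies
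$$\mathcal C_t\subseteq U\cup\{y:\beta(x_t,y)\ge\theta/2\}.$$
The second set has at most $2\bar s/\theta$ elements, since $\sum_y\beta(x_t,y)\le\bar s$. Off $\mathcal E$ we use $|\mathcal C_t|\le K$. ∎

### 3.1 Confidence Intervals from the Adversary's Own Queries

**Two obstacles.** A sample drawn for one query can be reweighted to estimate $\beta$ at a nearby query. However, the answers leak information about the samples, and the adversary can use it to choose a point where the weights mislead. A union bound over the ball would cost a factor of $d$.

Moreover, the defender does not know which ball is attacked. The adversary can create many groups of samples around $x$, search for an unlucky group, and place its attempt so that this group is consulted.

**Reusing secret samples.** We handle the first obstacle with a reusable holdout in the sense of [9]. Let $z_1,\dots,z_N$ be independent with known laws $\nu_1,\dots,\nu_N$. A mechanism holds the pairs $(z_j,S(z_j))$. A *question* consists of a label $y$ and weights $\omega_1,\dots,\omega_N:\mathbb R^d\to[0,1]$. It comes with a *value* $\mu\in[0,1]$, unknown to the mechanism, such that
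$$\big|\mathbb E_{z\sim\nu_j}[\omega_j(z)\mathbf 1\{y\in S(z)\}]-\mu\big|\le N^{-1/2}\quad\text{for all }j.\tag{4}$$
The analyst who asks the questions may know $S$, but learns about the samples only through the answers.

**Lemma 1.** *For all $N,T\ge1$ and $\delta\in(0,1)$, there is a mechanism that makes no forward passes and has the following property. With probability at least $1-\delta$, its answers to any $T$ adaptively chosen questions are all within*
$$\mathrm{err}(N,T,\delta)=C_0\sqrt{B/N}\,\ln^4(2NT/\delta)$$
*of their values. Here $C_0$ is an absolute constant.*

The proof is in Appendix B.1. We call an instance of this mechanism a *holdout*.

**Placing the holdouts.** We handle the second obstacle by using many scales. A query trusts a holdout only if there are too few nearby queries to have exhausted it or selected it. If there are too many, those queries supply a much larger holdout at a larger scale. For $k\ge1$ set
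$$R_k=4rk^{1/4},\qquad N_k=\lceil\pi_k2^{k-1}\rceil,\qquad T_k=2^{625k},\qquad\delta_k=\frac{\delta}{2^{k+1}T_k},$$
$$\Delta_k=3R_k/\sigma,\qquad W_k=\exp\big(\Delta_k^2/2+\Delta_k\sqrt k\big),\qquad\gamma_k=W_k\,\mathrm{err}(N_k,KT_k,\delta_k).$$
Call $k$ *admissible* for a repeat $x_t$ if, up to and including time $t$,

- $\mathcal B_{R_k}(x_t)$ contains at least $N_k$ queries of class $k$, and
- $\mathcal B_{4R_k}(x_t)$ contains at most $T_k$ repeats.

If no $k$ is admissible, Step 4 returns $[0,1]$. Otherwise it takes the largest admissible $k$ and consults the oldest class-$k$ holdout whose center is within $2R_k$ of $x_t$. If there is none, it first opens one with center $x_t$ and parameters $(N_k,KT_k,\delta_k)$. The new holdout receives the samples of the $N_k$ oldest class-$k$ queries in $\mathcal B_{R_k}(x_t)$.

Let $\varphi_x$ be the density of $\mathcal N(x,\sigma^2I)$. For each label $y$, Step 4 asks the question with weights
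$$\omega_j(z)=\min\Big\{1,\frac{\varphi_{x_t}(z)}{W_k\,\varphi_{x_j}(z)}\Big\},$$
where $x_j$ is the query that produced sample $j$. If the answer is $a$, the endpoints of the interval are $W_ka\pm\gamma_k$, each clipped to $[0,1]$.

*Proof of Theorem 2.* We check four claims.

*(i) The questions satisfy (4) with $\mu=\beta(x_t,y)/W_k$.* The expectation in (4) equals
$$W_k^{-1}\int\mathbf 1\{y\in S(z)\}\min\{W_k\varphi_{x_j}(z),\varphi_{x_t}(z)\}\,dz.$$
It differs from $\mu$ by at most $\Pr_{z\sim\varphi_{x_t}}[\varphi_{x_t}(z)>W_k\varphi_{x_j}(z)]$. Let $\Delta=\|x_t-x_j\|/\sigma\le\Delta_k$. Under $\varphi_{x_t}$, the log-ratio of the two densities has law $\mathcal N(\Delta^2/2,\Delta^2)$. The difference is thus at most $e^{-k/2}\le N_k^{-1/2}$.

*(ii) Given the history at its opening, a class-$k$ holdout ever errs with probability at most $\delta_k$.* Centers of the same class are more than $2R_k$ apart, so no sample is given to two holdouts. A stored sample influences nothing until it is given to one. We may therefore regard its noise as drawn at that moment. From then on, the adversary and the rest of the algorithm together form an analyst in the sense of Lemma 1.

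It remains to count the questions. When $x_t$ consults the holdout, all its users so far are repeats within $4R_k$ of $x_t$. By admissibility there are at most $T_k$ of them, so at most $KT_k$ questions are ever asked. Lemma 1 applies.

*(iii) With probability at least $1-\delta/2$, all intervals for attempts on $x$ are correct.* List the class-$k$ holdouts with center in $\mathcal B_{2R_k+r}(x)$ in order of opening. Suppose an attempt $x_t$ consults a class-$k$ holdout. That holdout is on the list. All holdouts listed so far are centered at distinct repeats in $\mathcal B_{2R_k+2r}(x_t)\subseteq\mathcal B_{4R_k}(x_t)$, so the consulted one is among the first $T_k$. By (ii), the probability that for some $k$ one of the first $T_k$ listed holdouts errs is at most $\sum_kT_k\delta_k=\delta/2$.

*(iv) With probability at least $1-\delta/2$, all these intervals are short.* Classes are drawn after submission. Hence the successive repeats in the fixed ball $\mathcal B_{R_k-r}(x)$ have i.i.d. classes. Call $k$ *deficient* if this ball receives at least $2^k$ repeats and fewer than $N_k$ of the first $2^k$ have class $k$. By Chernoff's bound this has probability at most $\exp(-\pi_k2^k/8)$. Since $\pi_k2^k\ge c\eta2^{k/2}$ for an absolute $c>0$, there is a $k_0\ge1$ with $2^{k_0}=O_\eta(\ln^2(2/\delta))$ such that, with probability at least $1-\delta/2$, no $k\ge k_0$ is deficient. Work on this event.

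Consider an attempt $t$ and let $n=n_t(x)$. If $n\le2^{k_0}$, then $w(n)\ge1$ for large $C$ and there is nothing to prove. Otherwise, let $k$ be the *largest* integer such that $\mathcal B_{R_k-r}(x)$ contains at least $2^k$ repeats at time $t$. All queries in $\mathcal B_{3r}(x)$ except possibly the first are repeats, and $R_j-r\ge3r$ for every $j$. Hence $k\ge\lfloor\log_2(n-1)\rfloor\ge k_0$.

This $k$ is admissible. The first condition holds because $k$ is not deficient and $\mathcal B_{R_k-r}(x)\subseteq\mathcal B_{R_k}(x_t)$. For the second, $R_{625k}=5R_k$ gives
$$\mathcal B_{4R_k}(x_t)\subseteq\mathcal B_{R_{625k}-r}(x).$$
By maximality of $k$, the larger ball contains fewer than $2^{625k}=T_k$ repeats.

So Step 4 uses some class $j\ge\lfloor\log_2(n-1)\rfloor$. We have $\ln W_j=72\rho^2j^{1/2}+12\rho j^{3/4}$, and the logarithm in $\mathrm{err}(N_j,KT_j,\delta_j)$ is $O(j\ln(2K/\delta))$. Therefore
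$$\gamma_j\le C'\sqrt B\,\ln^4(2K/\delta)\;2^{-j/2}\exp(C'j^{3/4}),\qquad C'=C'(\rho,\eta).$$
Because $j^{3/4}$ is subadditive, the supremum of the right side over $j\ge j_0$ is at most a constant times its value at $j_0$. Taking $j_0=\lfloor\log_2(n-1)\rfloor$ gives $2\gamma_j\le w(n)$. ∎

### 3.2 Extension to Other Procedures and Smoothing Schemes

**Many-sample procedures.** The ideal sets of BinCP [6] have the form $\{y:\beta(x,y)\ge p\}$. By Theorem 2, with probability at least $1-\delta$, the sets $\{y:\overline\beta_t(y)\ge p\}$ contain them on all attempts and add only labels with $\beta(x_t,y)\ge p-w(n_t(x))$. Similarly, if $S(z)$ is the top label of a classifier, then $\underline\beta_t$ can be used in the certificate of [2].

**Other smoothing schemes.** The proof of Theorem 2 uses only the triangle inequality and the tail bound in (i). It therefore holds on any metric space where the smoothing densities satisfy $|\ln(\varphi_x/\varphi_{x'})|\le\operatorname{dist}(x,x')/\sigma$, since then no weight is truncated. Examples are Laplace noise for the $\ell_1$ distance and random bit flips for the Hamming distance. Theorem 1 carries over with the corresponding convex certificate, whenever an increasing supporting line at $1-\alpha'$ gives $\theta>0$.

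## 4 Lower Bounds

We now show that the main features of the result are forced. In this section the defender may make its forward passes at any points. The proofs are in Appendix B.2.

**Proposition 1 (the exponent is optimal).** *Fix $x$ and $y$. Any estimator of $\beta(x,y)$ that makes $n$ forward passes in total errs by at least $c/\sqrt n$ with probability at least $1/4$ on some model. Here $c>0$ is absolute.*

A *memoryless* procedure draws a secret key once, independently of $S$. It answers each query using only that query, the key, fresh coins, and at most $\kappa\ge1$ adaptive forward passes. This includes fresh noise, fixed noise and random partitions of the input space.

**Proposition 2 (memory is needed).** *Let $p_0\in(0,1/3]$. Suppose a memoryless procedure satisfies the following for every model and every $x$.*

1. *If $\beta(x,y)\le p_0$, a query at $x$ excludes $y$ with probability at least $2/3$.*
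2. *If $\beta(x,y)\ge1-p_0$, then for any fixed list of at most $T$ attempts on $x$, all answers contain $y$ with probability at least $9/10$.*

*Then $\kappa\ln(2\kappa)\ge c\sqrt{\min\{d,\ln T\}}$, where $c>0$ depends only on $\rho$ and $p_0$.*

For small $p_0,\eta,\delta$, Algorithm 1 started from empty memory has both properties with $\kappa=1$, for all $T$ and $d$.

**Proposition 3 (secrecy is needed).** *Suppose the adversary sees all past coins and forward passes of the defender. Let $d\ge C_1n$ for a suitable absolute constant $C_1$. For every defender making one pass per query, there are a model and an adversary such that the estimate of $\beta$ at the $n$-th attempt on the origin errs by at least $(\Phi(\rho)-\Phi(\rho/2))/5$ with probability at least $1/6$.*

**Limitation: constants and other costs.** The results are theoretical and we report no experiments. Our value of $n_0$ is far too large for practice. Before it is reached, repeated queries can receive larger sets than under RCP1, although coverage holds from the first query. We count only forward passes. The defender also stores past queries, searches for neighbors and evaluates two-dimensional Gaussian integrals, which we treat as exact. The label set is finite, and all queries must share one memory.

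## 5 Conclusion

Single-sample robust CP does not survive resubmission, and without memory no constant number of samples repairs it. With a secret memory, one sample per query is enough for unlimited adaptive attempts at essentially the original coverage level. The attack itself supplies the samples, and the defender's estimates improve at the Monte Carlo rate up to a factor $n^{o(1)}$. The main open problem is to make the initial phase, measured by $n_0$, short enough for practical use.

## A Related Work

Smoothing-based robust CP [3–6] estimates a statistic of the noisy scores separately for each query. With finitely many samples, each query has its own chance of failure. RCP1 [7] is the closest work, and we use its calibration and its convexity argument. The later proxy certificates of [10] also use one fresh sample per query and bound the risk of one submission. Verifiers and Lipschitz networks [11, 12] are deterministic and so unaffected by resubmission, but they need white-box access.

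Lucas et al. [8] identified resubmission as a threat to randomized defenses and studied fixed seeds empirically. Głuch and Urbanke [13] obtain robustness on a whole ball from padded random partitions. At a given cell diameter, their radius is smaller by a factor of order $\sqrt d$ than for one oblivious attempt. Stateful detection [14] flags similar queries, and such detectors have been evaded by adaptive attacks [15]. We know of no earlier black-box procedure that withstands unlimited attempts with a constant number of passes, a dimension-free radius and controlled set sizes.

Using privacy to protect internal randomness from adaptive inputs is due to [9, 16]. Each level of the mechanism in Lemma 1 is an iterative construction in the style of [17, 18]. Charging only for tests that fire is the sparse vector idea (see [19]), and variance-sensitive generalization bounds appear in [20]. The standard analysis of private multiplicative weights gives error of order $N^{-1/3}$ [21], which is essentially tight for general queries if answers must also be accurate on the sample [22]. We include a proof of Lemma 1 because we need the exponent $1/2$. The proof of Proposition 2 uses concentration of measure to find adversarial examples, as in [24].

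## B Supplementary to Theory

### B.1 Proof of Lemma 1

**Parameters.** Let $J$ be the least odd integer with $J\ge2\ln(1/\delta)$. If $N<16J$, the claimed error exceeds $1$ for large $C_0$, and we answer $0$. Otherwise let $L\ge1$ be the largest integer with $JL2^{L+3}\le N$, and set
$$m=2^{L+3},\quad\tau=m^{-1/2},\quad M_i=2^{L-i},\quad Q=2(TL+m),$$
$$A=240\sqrt B\,L^{3/2}+\ln(40Q\sqrt m),\qquad\lambda=A\tau .$$
We run $J$ independent copies of a basic mechanism on disjoint samples and return the median answer. Each copy has $L$ blocks $I_1,\dots,I_L$ of $m$ samples.

**Notation for one copy.** Let $f(z)\in\{0,1\}^K$ be the indicator vector of $S(z)$, so that $|f(z)|^2\le B$. Identify a question with the tuple $\psi=(\psi_j)$, where $\psi_j(z)=\omega_j(z)e_y\in\mathbb R^K$. For linear combinations $u,u'$ of questions, define
$$\langle u,u'\rangle=\frac1{Lm}\sum_{j}\mathbb E_{\nu_j}[u_j\cdot u'_j],$$
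$$P_i(u)=\frac1m\sum_{j\in I_i}f(z_j)\cdot u_j(z_j),\qquad\bar P_i(u)=\frac1m\sum_{j\in I_i}\mathbb E_{\nu_j}[f\cdot u_j],\qquad D_i=P_i-\bar P_i.$$
The first sum runs over the copy's $Lm$ indices. The inner product depends on neither $S$ nor the samples. Cauchy–Schwarz gives $|\bar P_i(u)|\le\sqrt{BL}\,\|u\|$. Every question satisfies $\|\psi\|\le1$ and, by (4), $|\bar P_i(\psi)-\mu|\le\tau\le\lambda$.

**The basic mechanism.** Level $i$ keeps a vector $h_i$, initially zero, and uses block $i$ to correct the answer of level $i-1$. On a question $\psi$, set $a_0=0$ and do the following for $i=1,\dots,L$.

1. For $b=+1$ and then $b=-1$, draw a fresh standard logistic variable $\zeta$ and test whether
$$b\big(P_i(\psi)-a_{i-1}-\lambda\langle h_i,\psi\rangle\big)+\tau\zeta>5i\lambda .$$
2. As soon as a test *fires* (the inequality holds), replace $h_i$ by $h_i+b\psi$ and restart step 1. If neither fires, set $a_i=a_{i-1}+\lambda\langle h_i,\psi\rangle$.

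The answer is $a_L$. If some level $i$ reaches $M_i$ firings in total, the copy *stops* after that update and answers $0$ from then on. At most $Q$ tests are performed. The copy *fails* if it stops, or if it gives an answer more than $(5L+3)\lambda$ from the value.

We first show that one copy fails with probability at most $1/10$, even if the analyst sees the *record* $O$ of all test outcomes. We may fix the analyst's randomness. The record then determines the questions, their values, and all $h_i$ and $a_i$.

**Step 1: the record depends little on one sample.** Change one sample in block $i$. Given the record so far, this affects only tests at level $i$. It moves $P_i(\psi)$ by at most $1/m$. The two firing probabilities $p,p'$ therefore have log-odds that differ by at most $1/(m\tau)=\tau$. Hence $|p-p'|\le p(1-p')(e^\tau-1)$, and
$$\frac{p^2}{p'}+\frac{(1-p)^2}{1-p'}=1+\frac{(p-p')^2}{p'(1-p')}\le1+\frac{p^2}{p'}(e^\tau-1)^2 .$$
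Let $\Lambda$ be the running likelihood ratio of the record, original against changed. Under the changed samples, the display shows that $\Lambda^2(1-(e^\tau-1)^2)^{\#}$ is a supermartingale, where $\#\le M_i$ counts the firings at level $i$. Since $\tau\le1/4$ and $\tau^2M_i\le1/16$, the final ratio satisfies
$$\mathbb E'(\Lambda-1)^2\le\big(1-(e^\tau-1)^2\big)^{-M_i}-1\le e^{1.5\tau^2M_i}-1\le2\tau^2M_i .\tag{5}$$

**Step 2: short vectors have small bias.** Let $u=u(O)$ be a combination of questions with $\|u\|\le c$ always. We claim that
$$|\mathbb E\,D_i(u)|\le c\,\tau\sqrt{2BLM_i}.\tag{6}$$
Fix $j\in I_i$ and put $d_j(u)=f(z_j)\cdot u_j(z_j)-\mathbb E_{\nu_j}[f\cdot u_j]$. Let $O'$ be the record obtained when $z_j$ is replaced by an independent copy. It has the law of $O$ and is independent of $z_j$. Thus $d_j(u(O'))$ has mean zero and second moment at most $Bv_j$, where $v_j=\mathbb E\int|u_j(O)|^2\,d\nu_j$. By (5) and Cauchy–Schwarz,
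$$|\mathbb E\,d_j(u(O))|=\big|\mathbb E[(\Lambda(O')-1)\,d_j(u(O'))]\big|\le\tau\sqrt{2BM_iv_j}.$$
Averaging over $j\in I_i$ and using $\frac1m\sum_{j\in I_i}v_j\le Lc^2$ proves (6).

**Step 3: a failure exhibits a short vector with large bias.** Let $G$ be the event that the first $Q$ logistic variables have absolute value at most $A$. Then $\Pr[G^c]\le2Qe^{-A}\le1/(20\sqrt m)$. On $G$, whenever level $i$ completes a question,
$$|P_i(\psi)-a_i|\le(5i+1)\lambda .\tag{7}$$
Put $\Gamma_1=P_1$, $\Gamma_i=D_i-D_{i-1}$ for $2\le i\le L$, and $\Gamma_{L+1}=D_L$. On $G$, a firing at level $i\ge2$ with sign $b$ gives, by (7) for level $i-1$,
$$b\lambda\langle h_i,\psi\rangle<b\,(P_i(\psi)-a_{i-1})-(5i-1)\lambda\le b\,(P_i-P_{i-1})(\psi)-3\lambda\le b\,\Gamma_i(\psi)-\lambda .$$
The final bound also holds for $i=1$, since $a_0=0$. Each update therefore increases $\|h_i\|^2$ by at most $2\Gamma_i(b\psi)/\lambda-1$.

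For $i\le L$, let $F_i$ be the event that level $i$ stops the copy. On $F_i\cap G$, summing over the $M_i$ updates and using linearity gives
$$\|h_i\|^2+M_i\le2\Gamma_i(h_i)/\lambda.$$
Define $u^{(i)}=2h_i/(\|h_i\|^2+M_i)$ on $F_i$, and $u^{(i)}=0$ otherwise. Then $\|u^{(i)}\|\le M_i^{-1/2}$ always, and $\Gamma_i(u^{(i)})\ge\lambda$ on $F_i\cap G$.

Let $F_{L+1}$ be the event that an inaccurate answer is given before stopping. On this event let $u^{(L+1)}=b\psi$, where $\psi$ is the first such question and $b$ is the sign of $a_L-\mu$. Otherwise let $u^{(L+1)}=0$. Its norm is at most $1$. On $F_{L+1}\cap G$, (7) gives
$$\Gamma_{L+1}(u^{(L+1)})\ge(5L+3)\lambda-(5L+1)\lambda-\lambda=\lambda .$$

**Step 4: one copy rarely fails.** Each $u^{(i)}$ is a function of the record. We use (6) to bound $\mathbb E\,\Gamma_i(u^{(i)})$ in three cases.

- For $2\le i\le L$, the identity $M_{i-1}=2M_i$ gives the bound $(\sqrt2+2)\tau\sqrt{BL}$.
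- For $i=1$, we add $|\bar P_1(u^{(1)})|\le\sqrt{BL/M_1}=4\tau\sqrt{BL}$ and obtain $(\sqrt2+4)\tau\sqrt{BL}$.
- For $i=L+1$, the identity $M_L=1$ gives $\sqrt2\,\tau\sqrt{BL}$.

Each $u^{(i)}$ combines questions with coefficients of total absolute value at most $2$, so $|\Gamma_i(u^{(i)})|\le4$. It follows that
$$\lambda\Pr[F_i\cap G]\le6\tau\sqrt{BL}+4\Pr[G^c].$$
Summing over the $L+1\le2L$ events gives
$$\Pr[\text{failure}]\le\Pr[G^c]+\frac{2L}{A}\Big(6\sqrt{BL}+4\sqrt m\Pr[G^c]\Big)\le\frac1{20}+\sqrt m\Pr[G^c]\le\frac1{10}.$$

**Step 5: the median.** Fix a deterministic analyst for the full mechanism. There are finitely many joint records, so only finitely many questions and values can arise. The *history* $o$ of a copy consists of its questions, their values and its test outcomes so far. Let $V(o)$ be the largest conditional probability that the copy fails, over all adaptive ways of continuing with those questions up to a total of $T$. By Step 4, initially $V\le1/10$.

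The likelihood of the joint history factors over the copies. Given that history, the copies thus respond to the next question independently, each with the law determined by its own history. So the product of $1+8V(o)$ over the copies is a supermartingale, and it starts at no more than $1.8^J$. An inaccurate median requires at least $J/2$ failed copies, which makes the product at least $3^J$. This has probability at most $0.6^J\le\delta$.

Finally, $m>N/(2J(L+1))$ by the choice of $L$. With $\ell=\ln(2NT/\delta)$ we have $J,L=O(\ell)$ and $A=O(\sqrt B\,\ell^{3/2})$. Hence $(5L+3)\lambda=O(\sqrt{B/N}\,\ell^{7/2})$, which is at most the claimed error. ∎

### B.2 Proofs of the Lower Bounds

We use *random models* with $S(z)\subseteq\{y\}$. Cut the input space into small congruent cubes. On each cube, independently, put $y$ in $S$ with probability $p(\text{center})$. Suppose $p$ is constant on each side of a hyperplane. As the cubes shrink, $\beta(x,y)\to\mathbb E\,p(x+\epsilon)$ in probability for each $x$. Indeed, the mean converges, and the variance is at most the largest Gaussian mass of a cube.

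*Proof of Proposition 1.* Take $p\equiv\frac12\pm2c/\sqrt n$ with a random sign. The estimator sees at most $n$ independent coin flips. For small $c$, Pinsker's inequality bounds the total variation distance between the two cases by $1/3$. So the estimate is at least $2c/\sqrt n$ from $p$ with probability at least $1/3$. Take the cubes small and average over the model. ∎

*Proof of Proposition 2.* Scale so that $\sigma=1$. Put
$$m=\min\{d,\lfloor\log_{11}T\rfloor\},\qquad p=p_0/(20\kappa),\qquad a=\ln(10\kappa p^{-\kappa}).$$
Since $a=O_{p_0}(\kappa\ln(2\kappa))$, it suffices to show $a\ge c'\sqrt m$. We may assume $m\ge2a$. We use only queries in $\mathbb R^m$, and models that depend on the first $m$ coordinates and are constant on cubes of diameter $1$ in $\mathbb R^m$.

Let $[x]$ be the nearest point to $x$ in the grid $\frac r{2\sqrt m}\mathbb Z^m$, so that $\|[x]-x\|\le r/4$. By a volume comparison, a ball of radius $r$ contains at most $(2.5\sqrt{2\pi e})^m\le11^m\le T$ grid points. The attack submits all of them. Let $\xi$ consist of the key and one independent coin sequence for each grid point.

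For a grid point $x$, let $S_x$ omit $y$ exactly on the cubes that meet the ball of radius $\sqrt{m/p_0}$ around $x$. By Markov's inequality, $\beta(x,y)\le p_0$ under $S_x$. Run the procedure at $x$ on $S_x$ with randomness $\xi$. Call $x$ *good* if $y$ is excluded, which has probability at least $2/3$. Let $H_x$ be the set of evaluated cubes on which $S_x$ omits $y$.

Now let $S$ omit $y$ on each cube independently with probability $p$. Let $F$ be the set of $x\in\mathbb R^m$ such that $[x]$ is good and $S$ agrees with $S_{[x]}$ on all cubes evaluated in that run. For $x\in F$, the procedure run on $S$ excludes $y$ at $[x]$. The function $W(x)=\mathbf 1_F(x)\,p^{-|H_{[x]}|}$ satisfies
$$\mathbb E\,W(x)\ge\tfrac23(1-p)^\kappa\ge0.65,\qquad\mathbb E_S[W(x)W(x')]\le1+p^{-\kappa}\,|H_{[x]}\cap H_{[x']}|.\tag{8}$$

Fix $\xi$. For a cube $Q$, the set $A_Q=\{x:Q\in H_{[x]}\}$ lies in a ball of radius $C_2\sqrt m$, where $C_2=p_0^{-1/2}+1+\rho/4$. Let $\nu=\mathcal N(0,vI_m)$ with $v=e^3C_2^2$. Bounding the density by its maximum gives $\nu(A_Q)\le(eC_2^2/v)^{m/2}=e^{-m}$. Also $\sum_Q\nu(A_Q)\le\kappa$.

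Put $\varsigma^2=2va/m\le v$. Independently of $(S,\xi)$, draw $X_0\sim\mathcal N(0,(v-\varsigma^2)I)$, and given $X_0$ draw $X,X'$ independently from $\mathcal N(X_0,\varsigma^2I)$. Both have law $\nu$, and their correlation is $\varrho=1-2a/m$. Gaussian hypercontractivity [23] gives $\Pr[X,X'\in A]\le\nu(A)^{2/(1+\varrho)}\le\nu(A)^{1+a/m}$ for every set $A$. Therefore
$$\mathbb E\,|H_{[X]}\cap H_{[X']}|\le\sum_Q\nu(A_Q)^{1+a/m}\le\kappa e^{-a}=p^\kappa/10 .$$

By (8), the variable $Z=\mathbb E[W(X)\mid X_0,S,\xi]$ has $\mathbb EZ\ge0.65$ and $\mathbb EZ^2\le1.1$. Hence $\Pr[Z>0.1]\ge0.55^2/1.1=0.275$. When $Z>0.1$, the set $F$ has probability at least $p^\kappa/10\ge e^{-a}$ under $\mathcal N(X_0,\varsigma^2I)$. Gaussian isoperimetry [23] then gives, with conditional probability at least $0.9$,
$$\operatorname{dist}(X,F)\le\varsigma(\sqrt{2a}+3)=O_{\rho,p_0}(a/\sqrt m).$$

Suppose this bound is less than $3r/4$. Then with probability at least $0.24$, some grid point in $\mathcal B_r(X)$ excludes $y$. On the other hand, $\mathbb E[1-\beta(X,y)]=p$, so $\Pr[\beta(X,y)<1-p_0]\le0.05$. Since $\xi$ is independent of $(S,X)$, some fixed pair $(S,x)$ has $\beta(x,y)\ge1-p_0$ and is attacked successfully with probability at least $0.19$. This contradicts property 2. Hence $a\ge c'\sqrt m$. ∎

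*Proof of Proposition 3.* For $d\ge C_1n$, random sign vectors give a set of $5\cdot3^{n-1}$ unit vectors with pairwise inner products at most $1/2$. Draw $u$ uniformly from this set. Use the random model with $p(z)=3/4$ if $\langle u,z\rangle>0$ and $p(z)=1/4$ otherwise.

The adversary first submits the origin $n-1$ times. A forward pass changes the odds between any two values of $u$ by a factor of at most $3$. The posterior $\pi$ of $u$ given the defender's view therefore satisfies $\max\pi\le1/5$. The adversary can compute $\pi$. It tosses a fair coin, sets either $v=u$ or $v\sim\pi$, and submits $rv$.

Given the defender's view and $v$, the event $u=v$ has probability $(1+\pi(v))/2\in[1/2,3/5]$. After one more pass, this event and its complement each have conditional probability at least $2/11$. The limiting value of $\beta(rv,y)$ is $\frac14+\frac12\Phi(\rho)$ if $u=v$, and at most $\frac14+\frac12\Phi(\rho/2)$ otherwise. So with probability at least $2/11$, the estimate is at least $(\Phi(\rho)-\Phi(\rho/2))/4$ from the limit. There are finitely many pairs $(u,v)$, so taking the cubes small and averaging over the model finishes the proof. ∎
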